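\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\On}{\mathrm{On}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\FT}{F_{\rm TAP}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\dd}{\mathfrak d}

\begin{document}
\title{The TAP representation for spin glasses with general Gaussian couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a Thouless--Anderson--Palmer (TAP) representation for the free energy, at all temperatures, for Gaussian Hamiltonians whose covariance need not be a function of overlaps. The couplings may be correlated and have unequal variances, and the reference measure is arbitrary. The main assumption is that the second and higher derivatives of the Hamiltonian have covariance operators of norm $O(1/D)$. The error is a negative power of $D$, uniformly in the number of spins.

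For Ising spins on any weighted hypergraph, we reduce the representation to the classical TAP functional, maximized under an explicit Plefka-type condition. In particular, the TAP formula becomes exact for the Edwards--Anderson model as the dimension grows, uniformly in the volume. We also extend to this setting Subag's characterization of multi-samplable overlaps, originally proved for spherical mixed $p$-spin models.
\end{abstract}
\maketitle

\section{Introduction}

Thouless, Anderson and Palmer \cite{TAP} proposed to describe a spin glass in which every spin has many neighbors by a function of the magnetization vector $m$. This function is the sum of the energy at $m$, an entropy, and the Onsager reaction term. Plefka \cite{Plefka} argued that it is meaningful only under a stability condition on $m$.

For spherical mixed $p$-spin models, Subag \cite[Theorem 5]{Subag} proved that
\begin{equation}\label{eq:subag}
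\lim_{N\to\infty}\E F_{N,\beta}=\beta E_\star(q)+\tfrac12\log(1-q)+F_\beta(q)
\end{equation}
if and only if the overlap $q$ is multi-samplable. Here $E_\star(q)$ is the ground-state energy at radius $\sqrt{Nq}$ and $F_\beta(q)$ is the free energy of a model on a band. At the largest multi-samplable overlap, $F_\beta(q)$ is the Onsager term \cite[Corollary 6]{Subag}.

TAP representations are also known for mixed $p$-spin models with Ising spins \cite{CP,CPS} and for multi-species spherical models \cite{SubagMulti}. For spherical $2$-spin models they were proved in \cite{BK}, and recently for interaction matrices with a general limiting spectrum in \cite{BBF}. Belius \cite{Belius} proved a TAP upper bound for mixed $p$-spin Hamiltonians with any reference measure on the sphere, and asked for bounds which match at all temperatures. The limiting free energy of non-convex multi-species models was identified in \cite{CIM,CM}.

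In these works either the Hamiltonian is a quadratic form on the sphere, which can be diagonalized, or its covariance is a function of finitely many overlaps. None of them applies to a lattice or to a general graph, although the proposal of \cite{TAP} asks only for a large number of neighbors.

In this paper we remove the assumption on the form of the covariance. We prove a TAP representation for Gaussian polynomial Hamiltonians under two variance bounds, for every reference measure, with an error which does not grow with the volume (Theorem~\ref{thm:main}). For Ising spins with independent couplings on an arbitrary weighted hypergraph we make it fully explicit (Theorem~\ref{thm:ising}). We then show that the TAP functional determines the free energy landscape on bands and the set of multi-samplable overlaps (Proposition~\ref{prop:slab} and Theorem~\ref{thm:multi}).

\subsection{The model}
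We write $|\cdot|$ for the Euclidean norm of vectors and tensors, and $R(x,y)=x\cdot y/N$. Let $\K$ be a compact convex set, symmetric about the origin, with
\[
[-1,1]^N\subset\K\subset\{x\in\R^N:|x|^2\le N\}.
\]
Let $P$ be a nonzero finite measure on $\K$. Let $H$ be a centered Gaussian polynomial of degree at most $p$, where $p\ge2$, with $H(0)=0$. The inverse temperature is included in $H$, and deterministic interactions are included in $P$. Set
\[
Z(A)=\int_Ae^{H}dP,\qquad Z=Z(\K),\qquad G(A)=\frac{Z(A)}Z,\qquad F_N=\frac1N\log Z.
\]

\begin{defn}
The Hamiltonian $H$ is \emph{$(L,D)$-diffuse} if for all $x\in\K$, $v\in\R^N$, $k\ge2$ and $T\in(\R^N)^{\otimes k}$,
\begin{equation}\label{eq:diffuse}
\Var\big(\nabla H(x)\cdot v\big)\le L|v|^2,\qquad \Var\big\langle\nabla^kH(x),T\big\rangle\le\frac LD|T|^2.
\end{equation}
\end{defn}

The parameter $D$ is an effective number of neighbors. For $p=2$, it corresponds to the parameter that measures the intrinsic freeness of a Gaussian matrix in \cite{BBH}. In the following two examples, \eqref{eq:diffuse} follows from the Cauchy--Schwarz inequality.

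First, let $\K$ be the ball and $H(x)=\sum_{k\le p}N^{-(k-1)/2}\langle J^{(k)},x^{\otimes k}\rangle$. If the joint covariance matrix of the entries of $J^{(1)},\dots,J^{(p)}$ has operator norm at most $L$, then $H$ is $(C_pL,N)$-diffuse. This includes the models of \cite{Subag} of finite degree and their multi-species versions, convex or not.

Second, let $\K$ be the cube. Write $x_e=\prod_{i\in e}x_i$ for $e\subset\{1,\dots,N\}$, and let
\begin{equation}\label{eq:hyper}
H(x)=\sum_{2\le|e|\le p}\sqrt{s_e}\,g_ex_e,\qquad \sum_{e\ni i}s_e\le L,\qquad\sum_{e\ni i,j}s_e\le\frac LD\quad(i\ne j),
\end{equation}
with i.i.d.\ standard Gaussian $g_e$. Then $H$ is $(C_pL,D)$-diffuse. Here $N$ may be arbitrarily large compared with $D$.

\subsection{The TAP representation}
Write $H(x)=\langle g,\phi(x)\rangle$, where $\phi$ is a deterministic polynomial map and $g$ is a standard Gaussian vector, whose law we denote by $\gamma$. The Taylor remainder of $H$ at $m$ is $\langle g,\psi_m(x)\rangle$, where
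\[
\psi_m(x)=\phi(x)-\phi(m)-\nabla\phi(m)(x-m).
\]
For a probability measure $\mu$ on $\K$ with mean $m=m_\mu$, define
\[
\On(\mu)=\frac12\int|\psi_m|^2d\mu,\qquad \FT(\mu)=\frac1N\Big(H(m)+\On(\mu)-\KL(\mu|P)\Big).
\]
Here $\KL(\mu|P)=\int\log\frac{d\mu}{dP}d\mu$, and $\KL(\mu|P)=+\infty$ if $\mu\not\ll P$. The disorder enters $\FT(\mu)$ only through $H(m)$. In the spherical model, if $\mu$ is uniform on a thin band, the last two terms give the Onsager term and the logarithm in \eqref{eq:subag}.

We restrict $\mu$ by a deterministic condition. Let $x\sim\mu$, let $z,z'$ be independent standard Gaussian vectors, and put $y_s=x+z/\sqrt s$. Define
\[
\omega_s(\mu)=\frac1N\E\big|\E[x|y_s]-m\big|^2,\qquad\Lambda(\mu)=\frac1N\KL\big(\Law(\psi_m(x)+z')\,\big|\,\gamma\big).
\]
When $\omega_s(\mu)$ is small, a weak observation hardly moves the mean, so that $\mu$ behaves as a pure state. When $\Lambda(\mu)$ is small, planting a sample from $\mu$ in the remainder hardly changes the law of the disorder. The latter is our general form of Plefka's condition. With $h=D^{-1/(2p)}$, set
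\[
\dd(\mu)=\Lambda(\mu)+\sqrt{\omega_h(\mu)},\qquad\cA_\epsilon=\{\mu:\dd(\mu)\le\epsilon\}.
\]

\begin{thm}[TAP representation]\label{thm:main}
For any $p$ and $L$ there are $C$ and $D_0$ such that the following holds. If $H$ is $(L,D)$-diffuse with $D\ge D_0$, then for any $N$, any $P$ and any $\epsilon\in[D^{-1/(48p)},1]$,
\[
\P\Big(\Big|F_N-\sup_{\mu\in\cA_\epsilon}\FT(\mu)\Big|>C\epsilon^{1/6}\Big)\le3\exp\big(-N\epsilon^{-1/3}\big).
\]
\end{thm}

We prove the theorem in Sections \ref{sec:lower} and \ref{sec:upper}. The exponents are not optimized. We do not compute the limit of $F_N$, which need not exist in this generality.

\subsection{Ising spins on graphs and hypergraphs}
For the model \eqref{eq:hyper} with Ising spins, the condition on $\mu$ reduces to one involving only single-spin functions. Let $\xi(q)=\sum_es_eq_e$ for $q\in[0,1]^N$. For $m\in[-1,1]^N$, write $m^2=(m_i^2)_{i\le N}$ and
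\[
\xi_m(r)=\xi(m^2+r)-\xi(m^2)-\nabla\xi(m^2)\cdot r.
\]
Let $\sigma\in\{\pm1\}$ have mean $a$, let $S(a)$ be its Shannon entropy, and let $z$ be an independent standard Gaussian variable. Define
\[
d_a(t)=\KL\big(\Law(\sqrt t(\sigma-a)+z)\,\big|\,\Law(z)\big),\qquad d_a^*(r)=\sup_{t\ge0}\big(tr/2-d_a(t)\big),
\]
and
\begin{equation}\label{eq:Delta}
\Delta(m)=\frac1N\max_{0\le r_i\le1-m_i^2}\Big(\frac12\xi_m(r)-\sum_{i\le N}d^*_{m_i}(r_i)\Big).
\end{equation}

\begin{thm}\label{thm:ising}
For any $p$ and $L$ there are $C$ and $D_0$ such that the following holds. Let $H$ be as in \eqref{eq:hyper} with $D\ge D_0$, let $\lambda\in\R^N$, and set $\epsilon=D^{-1/(100p)}$. With probability at least $1-e^{-N}$, the quantities
\[
\log\sum_{x\in\{\pm1\}^N}e^{H(x)+\lambda\cdot x}
\]
and
\[
\sup_{m:\,\Delta(m)\le\epsilon}\Big(H(m)+\lambda\cdot m+\sum_{i\le N}S(m_i)+\frac12\xi_m(\mathbf 1-m^2)\Big)
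\]
differ by at most $C\epsilon^{1/6}N$.
\end{thm}

For a graph of maximal degree at most $D$ with $s_e=\beta^2/D$, the last term is
\[
\frac{\beta^2}{2D}\sum_{\text{edges }ij}(1-m_i^2)(1-m_j^2),
\]
the reaction term of \cite{TAP}. Thus, at every fixed $\beta$, the TAP formula gives the free energy per spin of the Edwards--Anderson model on any finite subset of $\mathbb Z^d$ up to $O(d^{-1/1200})$.

For the usual mixed $p$-spin model, a statement of this type without a rate is \cite[Corollary 3]{CPS}. To see the relation with Plefka's condition, note that $d^*_a(r)\sim r^2/(4(1-a^2)^2)$ as $r\to0$. For a graph, the second-order part of \eqref{eq:Delta} at $r=0$ is therefore non-positive exactly when the matrix $\big((1-m_i^2)s_{ij}(1-m_j^2)\big)$ has no eigenvalue above $1$. On the complete graph with $s_{ij}=\beta^2/N$, this is asymptotically $\frac{\beta^2}N\sum_i(1-m_i^2)^2\le1$. We prove Theorem \ref{thm:ising} in Section \ref{sec:ising}.

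\subsection{Landscapes and multi-samplable overlaps}
Consider any sequence of $(L,D_N)$-diffuse models with fixed $p$ and $L$ and with $D_N\to\infty$. Decreasing $D_N$ if necessary, assume that $D_N\le N$. With $\epsilon_N=D_N^{-1/(48p)}$, define the TAP landscape
\[
\cF_N(m)=\sup\{\FT(\mu):\mu\in\cA_{\epsilon_N},\ m_\mu=m\}.
\]
It equals $H(m)/N$ plus a deterministic function of $m$, possibly $-\infty$. For $m\in\K$ and $\mathbf v=(v_1,\dots,v_k)\in\K^k$, let
\[
B(m,\mathbf v,\alpha)=\{x\in\K:|R(x-m,v_i)|\le\alpha,\ \forall i\le k\}.
\]
The bands of \cite{Subag} correspond to $k=1$ and $v_1=m$.

\begin{prop}\label{prop:slab}
Fix $k\ge1$ and $\alpha,\eta>0$. For large $N$, with probability at least $1-e^{-N}$, for all $m\in\K$ and $\mathbf v\in\K^k$,
\begin{align}
\tfrac1N\log Z(B(m,\mathbf v,\alpha))&\le\sup_{B(m,\mathbf v,2\alpha)}\cF_N+\eta,\label{eq:slab1}\\
\tfrac1N\log Z(B(m,\mathbf v,\alpha))&\ge\cF_N(m)-\eta\quad\text{if }\cF_N(m)\ge F_N-1.\label{eq:slab2}
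\end{align}
\end{prop}

As in \cite{Subag}, call $q\in[0,1]$ \emph{multi-samplable} if for all $n\ge2$ and $\alpha>0$,
\[
\lim_{N\to\infty}\frac1N\log\E G^{\otimes n}\big(|R(x^i,x^j)-q|<\alpha,\ \forall i\ne j\big)=0.
\]
Define
\[
\cF_N(q,n,\alpha)=\sup\Big\{\min_{i\le n}\cF_N(m^i):\ |R(m^i,m^j)-q|<\alpha,\ \forall i\neq j\Big\}.
\]
The following is the counterpart of \eqref{eq:subag} for models without symmetry.

\begin{thm}\label{thm:multi}
An overlap $q$ is multi-samplable if and only if, for all $n\ge2$ and $\alpha>0$, $F_N-\cF_N(q,n,\alpha)\to0$ in probability.
\end{thm}

Both results are proved in Section \ref{sec:multi}.

\subsection*{Remarks on methods of proof}
The lower bound rests on Subag's observation \cite{Subag} that a free energy with a small gradient in the disorder concentrates well enough for a union bound over all magnetizations. We obtain the small gradient from a planted model. Planting goes back at least to \cite{AC}, and is used for spherical models in \cite{HS}.

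For the upper bound we decompose the Gibbs measure by stochastic localization \cite{Eldan,EM}, and record the mean of the resulting state with a small noise. We then reveal samples from the state one at a time, as in the pinning lemma of \cite{Montanari}, and compare the F\"ollmer drifts \cite{Follmer} of the disorder before and after one sample. The law of that sample, given the earlier ones, is the required measure $\mu$.

Lemma \ref{lem:nmf} below is a mean-field estimate in the spirit of \cite{CD,BM,JKR}. The expression \eqref{eq:Delta} has the form of the replica-symmetric formulas of Bayesian inference \cite{LM,CMX}, and our use of joint convexity comes from \cite{CMX}. We do not use the Parisi formula or ultrametricity.

\section{Gaussian observations and pure states}

From now on $C$ denotes constants depending only on $p$ and $L$, and $D$ is large. We set
\[
\delta=D^{-1/(24p)},\qquad\text{so that}\qquad h=\delta^{12},\qquad\sqrt\delta\le\epsilon\le1.
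\]
By scaling, we assume in the proof of Theorem \ref{thm:main} that $P$ is a probability measure. We write $\mu(f)=\int fd\mu$. We will use the Gibbs inequality $\log P(e^f)\ge\rho(f)-\KL(\rho|P)$ and the identity
\begin{equation}\label{eq:comp}
\E\,\KL(\rho|P)=\KL(\mu|P)+\E\,\KL(\rho|\mu)\qquad\text{for random $\rho$ with }\E\rho=\mu.
\end{equation}

\subsection{Bounds on the Hamiltonian}
By duality, \eqref{eq:diffuse} says that each $f=\langle w,\phi\rangle$ satisfies
\begin{equation}\label{eq:dual}
|\nabla f|\le\sqrt L|w|,\qquad|\nabla^kf|\le\sqrt{L/D}\,|w|\quad(k\ge2)\qquad\text{on }\K.
\end{equation}
Suppose that a polynomial $Q$ of degree at most $p$, with values in a normed space, is bounded by $1$ on $\K$. Restricting to lines through the origin shows that its homogeneous parts are bounded by $C$ on $\K$. By polarization, $\|\partial_uQ(x)\|\le C$ for all $x,u\in\K$.

In particular, \eqref{eq:dual} holds with $C$ in place of $L$ for $f=\langle w,\partial_u\phi\rangle$, $u\in\K$. By Taylor's formula and $[-1,1]^N\subset\K$, for $x,m,m'\in\K$ we have $|\phi(x)|^2,|\nabla\phi(x)|^2\le LN$, $|\psi_m(x)|^2\le CN$, and
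\begin{equation}\label{eq:taylor}
|\psi_m(x)-\psi_{m'}(x)|\le C|m-m'|,\qquad|\psi_{m'}(m)|\le C\sqrt N\,|m-m'|_\infty^2.
\end{equation}

Let $M=N^{-1/2}\max_\K|\nabla H|$. It is a $\sqrt{L/N}$-Lipschitz function of $g$. Take a fine net of $\K$ in the norm whose unit ball is $\K$, and a $\frac12$-net of the unit sphere. The bound on $\partial_uQ$ with $Q=\nabla H$ shows that $\sqrt NM$ is at most four times the maximum of $e^{CN}$ Gaussian variables of variance at most $L$. Hence $\E M\le C$, and by Gaussian concentration,
\begin{equation}\label{eq:M}
\P(M>C\epsilon^{-1/6})\le\exp(-N\epsilon^{-1/3}).
\end{equation}

\subsection{Gaussian channels}\label{subsec:channel}
Let $x\sim\mu$ and let $\Phi_1,\dots,\Phi_l$ be bounded vector-valued functions. Suppose that we observe $Y^a_t=t\Phi_a(x)+B^a_t$ up to time $t_a$, where the $B^a$ are independent Brownian motions. Denote the posterior average by $\langle\cdot\rangle$ and the log-likelihood ratio by
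\[
\ell(\mathbf t)=\log\int\exp\sum_a\Big(Y^a_{t_a}\cdot\Phi_a(x')-\frac{t_a}2|\Phi_a(x')|^2\Big)d\mu(x').
\]
Then $\cL(\mathbf t)=\E\ell(\mathbf t)$ is the relative entropy of the observations with respect to pure noise. Their mutual information with $x$ is $\frac12\sum_at_a\E|\Phi_a|^2-\cL$, which is at most $\frac12\sum_at_a\E|\Phi_a|^2$.

By It\^o's formula, as $t_a$ increases, $d\ell=\frac12|\langle\Phi_a\rangle|^2dt_a+\langle\Phi_a\rangle\cdot dW$ and $d\langle f\rangle=\Cov(f,\Phi_a)\,dW$. Here $W$ is a Brownian motion and $\Cov$ is the posterior covariance. Thus,
\begin{equation}\label{eq:immse}
\partial_a\cL=\tfrac12\E|\langle\Phi_a\rangle|^2,\qquad\partial_a\E|\langle f\rangle|^2=\E|\Cov(f,\Phi_a)|^2.
\end{equation}
Let $x^1,x^2$ be independent posterior samples, and $k_a=(\Phi_a(x^1)-\langle\Phi_a\rangle)\cdot(\Phi_a(x^2)-\langle\Phi_a\rangle)$. Then $\partial_a\partial_b\cL=\frac12\E\langle k_ak_b\rangle$, which is a Gram matrix. Hence $\cL$ is jointly convex.

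\subsection{Polynomials under a pure state}
For a vector-valued polynomial $V$, let $\hat V=e^{-\nabla\cdot\nabla/(2s)}V$. Since $e^{-\nabla\cdot\nabla/2}$ maps monomials to Hermite polynomials, Taylor expansion around $x$ gives
\begin{equation}\label{eq:wick}
\E[\hat V(y_s)|x]=V(x),\qquad\E\big[|\hat V(y_s)-V(x)|^2\big|x\big]=\sum_{k\ge1}\frac{|\nabla^kV(x)|^2}{k!\,s^k}.
\end{equation}

\begin{lem}\label{lem:nmf}
Let $\mu$ be a probability measure on $\K$ with mean $m$. Let $f$ be a polynomial of degree at most $2p$ such that $|\nabla f|\le A$ and $|\nabla^kf|\le A/\sqrt D$ on $\K$ for $k\ge2$. Then $|\mu(f)-f(m)|\le CA\sqrt{N\omega_h(\mu)}$. In particular,
\begin{equation}\label{eq:nmf}
|\mu(\phi)-\phi(m)|^2+|\mu(\nabla\phi)-\nabla\phi(m)|^2\le CN\omega_h(\mu).
\end{equation}
\end{lem}

\begin{proof}
Write $f(x)-f(m)=(x-m)\cdot V(x)$, where $V(x)=\int_0^1\nabla f(m+t(x-m))dt$. Since $Dh^{2p}=1$, \eqref{eq:wick} with $s=h$ gives $\E|\hat V(y_h)|^2\le CA^2$. Moreover,
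\[
\mu(f)-f(m)=\E\,(x-m)\cdot\hat V(y_h)=\E\,(\E[x|y_h]-m)\cdot\hat V(y_h).
\]
The first claim follows from the Cauchy--Schwarz inequality.

For \eqref{eq:nmf}, apply it to $\langle w,\phi\rangle$ and to $\langle W,\nabla\phi\rangle=\E_u\langle Wu,\partial_u\phi\rangle$, where $W$ is a matrix and $u$ is uniform on $\{\pm1\}^N$. The second function satisfies the hypothesis with $A=C|W|$, because $\E_u|Wu|\le|W|$.
\end{proof}

The next lemma says that the remainder is almost orthogonal to every subspace of dimension $N$. With $\Phi=(x,\phi(x),\nabla\phi(x))$, let
\[
\Omega_s(\mu)=\frac1N\E\big|\E[\Phi|y_s]-\mu(\Phi)\big|^2\ \ge\ \omega_s(\mu).
\]

\begin{lem}\label{lem:rank}
For any $\mu$ with mean $m$ and any orthogonal projection $\Pi$ of rank at most $N$,
\[
\mu(|\Pi\psi_m|^2)\le CN\big(\Omega_h(\mu)/\sqrt h+\Omega_{\sqrt h}(\mu)+\sqrt h\big).
\]
\end{lem}

\begin{proof}
Summing \eqref{eq:dual} over an orthonormal basis of the range of $\Pi$ gives $|\Pi\nabla^k\phi|^2\le LN/D$ for $k\ge2$. Since $\E[V|y_s]$ estimates $V$ at least as well as $\hat V(y_s)$ does, \eqref{eq:wick} implies
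\[
\E|V-\mu(V)|^2\le\E\big|\E[V|y_s]-\mu(V)\big|^2+\sum_{k\ge1}\frac{\E|\nabla^kV|^2}{k!\,s^k}.
\]
First take $V=\Pi\nabla\phi$ and $s=h$. Together with \eqref{eq:nmf}, this yields
\[
\E|\Pi(\nabla\phi(x)-\nabla\phi(m))|^2\le CN(\Omega_h+h).
\]
Now take $V=\Pi\psi_m$ and $s=\sqrt h$. The first term on the right is at most $CN\Omega_{\sqrt h}$. The term $k=1$ is at most $CN(\Omega_h+h)/\sqrt h$ by the last display. The terms $k\ge2$ add up to at most $CNh$. Finally, $|\mu(V)|^2\le CN\Omega_h$ by \eqref{eq:nmf}.
\end{proof}

\section{Planting: proof of the lower bound in Theorem \ref{thm:main}}\label{sec:lower}

We start with a single measure $\mu$, and with a fixed vector in place of $\nabla H(m)$.

\begin{lem}\label{lem:lower}
Let $\mu\in\cA_\epsilon$ have mean $m$ and $\KL(\mu|P)<\infty$. For $v\in\R^N$, let
\[
f(g)=\log\int e^{v\cdot(x-m)+\langle g,\psi_m(x)\rangle}dP(x).
\]
For any $b\ge1$, with probability at least $1-e^{-Nb}$,
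\begin{equation}\label{eq:lower}
f(g)\ge\On(\mu)-\KL(\mu|P)-CN\epsilon^{1/3}\sqrt b.
\end{equation}
\end{lem}

\begin{proof}
Let $u=1-\epsilon^{1/3}$, $x\sim\mu$ and $\tilde g=\sqrt u\,\psi_m(x)+z$, and let $\rho$ be the law of $x$ given $\tilde g$. The function $\cL$ of the channel $\psi_m$ is convex and nonnegative, and $\cL(1)=N\Lambda(\mu)\le N\epsilon$. By \eqref{eq:immse},
\[
\E|\rho(\psi_m)|^2=2\cL'(u)\le\frac{2N\epsilon}{1-u}=2N\epsilon^{2/3}.
\]
We also have $\E m_\rho=m$ and
\[
\E\langle\tilde g,\rho(\psi_m)\rangle=\E\langle\tilde g,\psi_m(x)\rangle=2\sqrt u\,\On(\mu).
\]
By \eqref{eq:comp} and the bound on the mutual information, $\E\,\KL(\rho|P)\le\KL(\mu|P)+u\On(\mu)$.

Let $E$ be any set with $\gamma(E)\ge e^{-Nb}$, and let $g'\sim\gamma(\cdot|E)$. Talagrand's inequality \cite{Talagrand} states that $W_2(\nu,\gamma)^2\le2\KL(\nu|\gamma)$ for every probability measure $\nu$. Applying it to the laws of $g'$ and $\tilde g$, we can couple these vectors so that $\E|g'-\tilde g|^2\le8Nb$. The Gibbs inequality with the measure $\rho$ then gives
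\[
\E f(g')\ge(2\sqrt u-u)\On(\mu)-\KL(\mu|P)-4N\epsilon^{1/3}\sqrt b.
\]
Since $2\sqrt u-u\ge1-\epsilon^{2/3}$ and $\On(\mu)\le CN$, the set $E$ contains a point satisfying \eqref{eq:lower}. Hence the set where \eqref{eq:lower} fails has measure less than $e^{-Nb}$.
\end{proof}

Partition $\K$ into at most $(C/\epsilon)^N$ cells of diameter at most $\epsilon\sqrt N$. For each cell, consider the measures in $\cA_\epsilon$ with finite relative entropy and with mean in the cell. If there are any, choose one, $\mu_j$, which maximizes $\On(\mu)-\KL(\mu|P)$ up to $\epsilon N$. This choice is deterministic, and
\[
\sup_{\cA_\epsilon}\FT\le\max_j\FT(\mu_j)+\epsilon(1+M).
\]

Take an $\epsilon\sqrt N$-net of the ball of radius $C\epsilon^{-1/6}\sqrt N$. There are at most $\exp(CN\epsilon^{-1/3})$ pairs $(\mu_j,v)$ with $v$ in the net. Apply Lemma \ref{lem:lower} with $b$ a large multiple of $\epsilon^{-1/3}$. Then \eqref{eq:lower} holds for all the pairs, with error $CN\epsilon^{1/6}$, outside an event of probability $\exp(-N\epsilon^{-1/3})$.

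If also $M\le C\epsilon^{-1/6}$, then for each $j$ some $v$ in the net is within $\epsilon\sqrt N$ of $\nabla H(m_{\mu_j})$. For this pair, $\log Z\ge H(m_{\mu_j})+f(g)-2\epsilon N$. Therefore $F_N\ge\sup_{\cA_\epsilon}\FT-C\epsilon^{1/6}$ outside the event above and the event in \eqref{eq:M}.\qed

\section{Construction of a state: proof of the upper bound in Theorem \ref{thm:main}}\label{sec:upper}

We prove the upper bound in expectation, for a family of tilted laws of the disorder. The tilt will give the probability estimate.

\begin{prop}\label{prop:upper}
Suppose that $g$ has law $e^V\gamma$, where $V$ is $2\delta^{-2}\sqrt{LN}$-Lipschitz. On an extension of the probability space there is a random probability measure $\mu$ on $\K$ such that
\[
\E[F_N-\FT(\mu)]\le C\delta,\qquad\E\,\dd(\mu)\le C\delta.
\]
\end{prop}

We need the following form of F\"ollmer's construction \cite{Follmer}. Let $g\sim f\gamma$, where $f\ge0$ is locally Lipschitz, $f$ and $\nabla f$ grow at most exponentially, and $\E|\nabla\log f(g)|^2<\infty$. Let $X_s$ be the sum of $sg$ and an independent Brownian bridge on $[0,1]$. Then
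\begin{equation}\label{eq:follmer}
W=g-\int_0^1\E\big[\nabla\log f(g)\,\big|\,X_{[0,s]}\big]ds
\end{equation}
is a standard Gaussian vector. Indeed, $X$ has density $f(X_1)$ with respect to Wiener measure. By Girsanov's theorem its drift is $\nabla\log(P_{1-s}f)(X_s)$, where $P_t$ is the heat semigroup, and this equals the integrand.

Applying \eqref{eq:follmer} with $f=e^V$ couples $g$ to a standard Gaussian vector within distance $C\delta^{-2}\sqrt N$. Thus, in the setting of the proposition,
\begin{equation}\label{eq:EM}
\E M\le C\delta^{-2}.
\end{equation}

\subsection{Proof of Proposition \ref{prop:upper}}
\emph{Step 1: localization.} Given $g$, sample $x^0\sim G$ and let $Y_s=sx^0+B_s$. Let $t$ be an independent uniform variable on $[0,\delta]$. Let $\rho$ be the law of $x^0$ given $(g,t,Y_t)$, and let $m$ be its mean. Explicitly, $\rho$ has density $\exp(H(x)+Y_t\cdot x-t|x|^2/2)/Z'$ with respect to $P$. By the bound on the mutual information,
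\begin{equation}\label{eq:loss}
\E[\rho(H)-\KL(\rho|P)]=\E\log Z-\E\,\KL(\rho|G)\ge\E\log Z-\delta N.
\end{equation}
The posterior mean of $\Phi$ is a martingale in the observation time, and $|\Phi|^2\le CN$. Averaging over $t$ and using \eqref{eq:immse}, we get
\begin{equation}\label{eq:loc}
\E\,\Omega_s(\rho)\le Cs/\delta\quad(s>0),\qquad\E|\Cov_\rho(\phi,x)|^2\le CN/\delta.
\end{equation}

\emph{Step 2: revealing the mean and some samples.} Let $u_1,\dots,u_N$ be new i.i.d.\ variables with density $\cos^2(\pi u/2)$ on $[-1,1]$, and set $m'=m+\delta^3u$. Given all of the above, let $x^1,x^2,\dots$ be i.i.d.\ samples from $\rho$. Define
\[
\cG_k=\sigma(t,Y_t,m',x^1,\dots,x^k),\qquad\bar m=\E[m|\cG_0],\qquad\psi=\psi_{\bar m}.
\]
For every $k$, both $m$ and $\E[m|\cG_k]$ are within $\delta^3$ of $m'$ in the sup norm.

We have $\rho(\psi)=\rho(\phi)-\phi(m)+\psi_{\bar m}(m)$. So \eqref{eq:nmf}, \eqref{eq:loc} and \eqref{eq:taylor} give
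\begin{equation}\label{eq:psibar}
\E|\rho(\psi)|^2\le CN(\delta^{11}+\delta^{12})\le CN\delta^{11}.
\end{equation}
Let $\Pi$ be the orthogonal projection onto the range of $\nabla\phi(\bar m)$, and let $\Pi'=I-\Pi$. Both are $\cG_0$-measurable. By Lemma \ref{lem:rank}, \eqref{eq:loc} and \eqref{eq:taylor},
\begin{equation}\label{eq:Pipsi}
\E\,\rho(|\Pi\psi|^2)\le CN\delta^5.
\end{equation}

The conditional density of $g$ given $\cG_k$, with respect to $\gamma$, is proportional to
\[
e^{V(g)}\,\frac{Z'}{Z}\,\prod_{i\le N}\cos^2\Big(\frac{\pi(m_i'-m_i)}{2\delta^3}\Big)\mathbf 1_{\{|m_i'-m_i|\le\delta^3\}}\prod_{l\le k}\frac{e^{H(x^l)}}{Z'}.
\]
Here $Z$, $Z'$ and $m$ are functions of $g$, and $\nabla_gm=\Cov_\rho(x,\phi)$. The logarithmic gradient of this density is
\[
S_k=S_0+\sum_{l\le k}\big(\phi(x^l)-\rho(\phi)\big),
\]
where
\[
S_0=\nabla V+\rho(\phi)-G(\phi)+\delta^{-3}\Cov_\rho(\phi,x)\,\vartheta,\qquad\vartheta_i=\pi\tan(\pi u_i/2).
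\]
The $\vartheta_i$ are independent, centered, of variance $\pi^2$, and independent of $\rho$. By \eqref{eq:loc},
\begin{equation}\label{eq:score}
\E|S_0|^2\le CN\delta^{-7},\qquad\E|S_k|^2\le CN(\delta^{-7}+k).
\end{equation}

\emph{Step 3: comparison of drifts.} Define $X$ as in \eqref{eq:follmer}, using one bridge independent of everything else, and write $\E_{k,s}=\E[\,\cdot\,|\cG_k,X_{[0,s]}]$. For each $k$,
\[
W_k=g-\int_0^1\E_{k,s}S_k\,ds
\]
is a standard Gaussian vector independent of $\cG_k$. Since $\Pi'$ annihilates the linear part of $\phi$ at $\bar m$,
\[
\Pi'S_k=\Pi'\Big(S_0-k\rho(\psi)+\sum_{l\le k}\psi(x^l)\Big).
\]
The terms $\psi(x^l)$ with $l\le k$ are $\cG_k$-measurable. Hence
\begin{equation}\label{eq:shift}
\Pi'W_k=\Pi'\big(W_{k+1}+\psi(x^{k+1})+a_k\big),
\end{equation}
where
\[
a_k=\int_0^1\Big((\E_{k+1,s}-\E_{k,s})\big(S_0-k\rho(\psi)\big)-\E_{k+1,s}\,\rho(\psi)\Big)ds.
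\]
For fixed $s$, martingale differences in $k$ are orthogonal. With $n=\lceil\delta^{-9}\rceil$, \eqref{eq:psibar} and \eqref{eq:score} therefore imply
\[
\frac1n\sum_{k<n}\E|a_k|^2\le\frac Cn\E|S_0|^2+Cn\,\E|\rho(\psi)|^2\le CN\delta^2.
\]
Fix $k<n$ with $\E|a_k|^2\le CN\delta^2$, and define
\[
\mu=\Law(x^{k+1}|\cG_k)=\E[\rho|\cG_k].
\]
Then $m_\mu=\E[m|\cG_k]$, and by \eqref{eq:taylor},
\begin{equation}\label{eq:recenter}
\sup_\K|\psi_{m_\mu}-\psi|\le C\delta^3\sqrt N.
\end{equation}

\emph{Step 4: the bound on $\dd(\mu)$.} Let
\[
\ell_\mu(w)=\log\mu\big(\exp(\langle w,\psi_{m_\mu}\rangle-|\psi_{m_\mu}|^2/2)\big).
\]
This function is $C\sqrt N$-Lipschitz. With a new standard Gaussian vector $z$, put $W=\Pi'W_k+\Pi z$ and $W'=\Pi'W_{k+1}+\Pi z$. These are standard Gaussian vectors, independent of $\cG_k$ and of $\cG_{k+1}$, respectively. By Jensen's inequality, $\E\ell_\mu(W)\le0$. By the definition of $\Lambda$,
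\[
N\,\E\Lambda(\mu)=\E\ell_\mu\big(W'+\psi_{m_\mu}(x^{k+1})\big).
\]
By \eqref{eq:shift}, \eqref{eq:Pipsi} and \eqref{eq:recenter}, the two arguments of $\ell_\mu$ are within $C\delta\sqrt N$ of each other in $L^2$. Hence $\E\Lambda(\mu)\le C\delta$.

Next, observe $x^{k+1}$ through the channel defining $\omega_h$. Conditioning additionally on $g$ can only increase the second moment of the posterior mean of $x^{k+1}-m_\mu$. Since $|m-m_\mu|_\infty\le2\delta^3$,
\[
\E\,\omega_h(\mu)\le2\E\,\omega_h(\rho)+8\delta^6\le C\delta^6.
\]
Thus $\E\,\dd(\mu)\le C\delta$.

\emph{Step 5: the free energy.} We have
\begin{align*}
\rho(H)&=H(\bar m)+\nabla H(\bar m)\cdot(m-\bar m)+\langle g,\rho(\psi)\rangle\\
&\le H(m_\mu)+4\delta^3NM+\langle g-W_k,\rho(\psi)\rangle+\langle W_k,\rho(\psi)\rangle.
\end{align*}
The second term has expectation at most $CN\delta$ by \eqref{eq:EM}. So does the third, since by \eqref{eq:score} and \eqref{eq:psibar} its expectation is at most
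\[
\big(\E|S_k|^2\,\E|\rho(\psi)|^2\big)^{1/2}\le CN\delta^{-9/2}\delta^{11/2}.
\]
For the last term, the Gibbs inequality gives
\[
\langle W_k,\rho(\psi)\rangle-\tfrac12\rho(|\psi|^2)-\KL(\rho|\mu)\le\log\mu\big(e^{\langle W_k,\psi\rangle-|\psi|^2/2}\big).
\]
The right-hand side has non-positive expectation, because $W_k$ is independent of $\cG_k$. Moreover, by \eqref{eq:recenter},
\[
\tfrac12\E\rho(|\psi|^2)=\tfrac12\E\mu(|\psi|^2)\le\E\,\On(\mu)+CN\delta^3.
\]
Applying \eqref{eq:comp} conditionally on $\cG_k$, we conclude that
\[
\E[\rho(H)-\KL(\rho|P)]\le N\,\E\FT(\mu)+CN\delta.
\]
Together with \eqref{eq:loss}, this proves the proposition.\qed

\subsection{Conclusion of the proof of Theorem \ref{thm:main}}
Let $A=C_1\epsilon^{-7/6}$ with a large constant $C_1$, and define
\[
U(g)=\sup_\mu\big(\FT(\mu)-A\,\dd(\mu)\big).
\]
It is finite, as is seen by taking $\mu=P$. Both $NU$ and $NF_N$ are $\sqrt{LN}$-Lipschitz in $g$. We may therefore apply Proposition \ref{prop:upper} with $V=\delta^{-2}N(F_N-U)-c$, where $c$ normalizes $e^V\gamma$. The expectation of $V$ under $e^V\gamma$ is a relative entropy, hence nonnegative. It follows that
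\[
\log\int e^{\delta^{-2}N(F_N-U)}d\gamma=c\le\delta^{-2}N\cdot CA\delta.
\]
By Markov's inequality, $F_N-U<CA\delta+\epsilon$ outside an event of $\gamma$-probability $\exp(-N\epsilon/\delta^2)\le\exp(-N\epsilon^{-1/3})$. When this holds, some $\mu$ satisfies
\[
\FT(\mu)-A\,\dd(\mu)\ge F_N-CA\delta-\epsilon.
\]
We always have $\FT(\mu)\le M+C$ and $F_N\ge-M$. If $M\le C\epsilon^{-1/6}$, we deduce that $\dd(\mu)\le C\epsilon/C_1+C\delta$. This is at most $\epsilon$ when $C_1$ and $D$ are large, since $\delta\le\epsilon\sqrt\delta$. Finally, $A\delta\le C_1\epsilon^{5/6}$, so $F_N\le\sup_{\cA_\epsilon}\FT+C\epsilon^{1/6}$. With \eqref{eq:M} and Section \ref{sec:lower}, this completes the proof.\qed

\section{Computation of the Plefka condition: proof of Theorem \ref{thm:ising}}\label{sec:ising}

In this section $H$ is as in \eqref{eq:hyper}, $\K$ is the cube, and $P$ gives mass $e^{\lambda\cdot x}$ to each $x\in\{\pm1\}^N$. Denote by $\mu_m$ the product measure on $\{\pm1\}^N$ with mean $m$. With $\tau=x-m$, the coordinate $e$ of $\psi_m(x)$ is
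\[
\sqrt{s_e}\sum_{A\subset e,\,|A|\ge2}\tau_A\,m_{e\setminus A}.
\]
In particular, $\On(\mu_m)=\frac12\xi_m(\mathbf 1-m^2)$.

\begin{prop}\label{prop:plefka}
Let $m\in[-1,1]^N$.
\begin{enumerate}
\item If $\epsilon\ge\sqrt\delta$ and $\mu\in\cA_\epsilon$ is a measure on $\{\pm1\}^N$ with mean $m$, then $|\On(\mu)-\On(\mu_m)|\le CN\epsilon$ and $\Delta(m)\le C\sqrt\epsilon$.
\item We have $\dd(\mu_m)\le\Delta(m)+C\delta^{3/4}$.
\end{enumerate}
\end{prop}

Theorem \ref{thm:ising} follows from the proposition. Indeed, by subadditivity of entropy,
\[
-\KL(\mu|P)\le-\KL(\mu_m|P)=\lambda\cdot m+\sum_iS(m_i).
\]
For the upper bound, use Theorem \ref{thm:main} with parameter $D^{-1/(48p)}$ and Part (1), noting that $CD^{-1/(96p)}\le D^{-1/(100p)}$. For the lower bound, use Part (2) and Theorem \ref{thm:main} with parameter $2D^{-1/(100p)}$. The exceptional events have total probability at most $e^{-N}$ for large $D$.

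We will use the following case of Lemma \ref{lem:nmf}. Let $f=\sum_{|B|\le2p}c_Bx_B$ be a multilinear polynomial with $\sum_{B\ni j}|c_B|\le C$ and $\sum_{B\ni j,k}|c_B|\le C/D$ for all $j\ne k$. On the cube, $|\nabla f|^2\le CN$. The entries of each higher derivative are at most $C/D$, and their absolute values add up to at most $CN$. Hence, for any $\mu$ on the cube,
\begin{equation}\label{eq:multilinear}
|\mu(f)-f(m_\mu)|\le CN\sqrt{\omega_h(\mu)}.
\end{equation}

In both parts we use Section \ref{subsec:channel} with the $N$ channels $\tau_i$, observed up to times $t_i$, and the channel $\psi_m$, observed up to time $u$. We write $\ell(\mathbf t,u)$ and $\cL(\mathbf t,u)$, so that $\cL(0,1)=N\Lambda(\mu)$. We also put $\hat m=\langle x\rangle$ and $\hat\tau=\hat m-m$. Since the noise is a product measure,
\begin{equation}\label{eq:super}
\cL(\mathbf t,0)\ge\sum_id_{m_i}(t_i),\qquad\text{with equality if }\mu=\mu_m.
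\end{equation}

\subsection{Proof of Part (1)}
Consider the observations at $(\mathbf t,0)$, for a vector $\mathbf t$ chosen below. Let $\zeta_i=(x_i,Y^i_{t_i})$, and let $\tilde\E$ denote expectation when $\mu$ is replaced by $\mu_m$.

\begin{lem}\label{lem:local}
Let $f_e$ and $f_{e,i}$ be functions of $(\zeta_j)_{j\in e}$ bounded by $C$, and let
\[
\Gamma_i=\sum_{e\ni i}s_e\big(f_{e,i}-\tilde\E[f_{e,i}|\zeta_i]\big).
\]
Then $\big|\sum_es_e(\E f_e-\tilde\E f_e)\big|\le CN\epsilon$ and $\sum_i\E|\Gamma_i|\le CN\sqrt\epsilon$.
\end{lem}

\begin{proof}
The function $\E[f_e|x]$ is bounded and depends only on the spins in $e$. So it is a multilinear polynomial in these spins with bounded coefficients. Its value at $m$ is $\tilde\E f_e$, and the first claim follows from \eqref{eq:multilinear}.

Similarly, $\sum_i\E[\Gamma_i^2|x]$ is a sum, over $i$ and $e,e'\ni i$, of $s_es_{e'}$ times a bounded function of the spins in $e\cup e'$. By \eqref{eq:hyper}, the terms involving a given spin have total weight at most $C$, and those involving two given spins have total weight at most $C/D$. Thus \eqref{eq:multilinear} gives
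\[
\sum_i\E\Gamma_i^2\le\sum_i\tilde\E\Gamma_i^2+CN\epsilon.
\]
Under $\tilde\E$, the terms $e$ and $e'$ of $\Gamma_i$ are uncorrelated unless $|e\cap e'|\ge2$. Hence $\tilde\E\Gamma_i^2\le C/D$, and the second claim follows.
\end{proof}

The bound on $\On(\mu)$ is a case of the lemma. To bound $\Delta(m)$, let $r$ be a maximizer in \eqref{eq:Delta}, and take $\mathbf t=\nabla\xi_m(r)$, which has nonnegative entries. The function $\xi_m$ is affine in each coordinate, so $r_i$ maximizes $t_ir_i/2-d^*_{m_i}(r_i)$. By convex duality,
\begin{equation}\label{eq:fenchel}
r_i=2d'_{m_i}(t_i),\qquad d^*_{m_i}(r_i)=t_ir_i/2-d_{m_i}(t_i).
\end{equation}
Since $\cL$ lies above its tangent plane at $(\mathbf t,0)$, \eqref{eq:immse} and \eqref{eq:super} give
\begin{equation}\label{eq:tangent1}
N\Lambda(\mu)\ge\sum_id_{m_i}(t_i)-\frac12\sum_it_i\E\hat\tau_i^2+\frac12\E|\langle\psi_m\rangle|^2.
\end{equation}

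We bound the last term from below by constructing an estimator of $\psi_m(x)$. Let $\tilde m_i=\E[x_i|Y^i_{t_i}]$, $w=x-\tilde m$, $c=x-\hat m$ and $v=\mathbf 1-m^2$. By \eqref{eq:fenchel}, $\E\tilde m_i^2=m_i^2+r_i$ and $\E w_i^2=v_i-r_i$. Also $\E c_i^2=v_i-\E\hat\tau_i^2$. We have
\[
\psi_m(x)=\psi_m(\tilde m)+\big(\nabla\phi(\tilde m)-\nabla\phi(m)\big)(x-\tilde m)+\psi_{\tilde m}(x).
\]
Our estimator drops the last term and replaces $x$ by $\hat m$ in the middle one. Define
\[
b_{e,i}=\tilde m_{e\setminus i}-m_{e\setminus i},\qquad\chi_e=\sum_{A\subset e,\,|A|\ge2}w_A\,\tilde m_{e\setminus A}.
\]
The squared error of the estimator is $\sum_es_e\big(\chi_e+\sum_{i\in e}c_ib_{e,i}\big)^2$, which equals
\begin{align*}
\sum_es_e\chi_e^2&+\sum_ic_i^2\sum_{e\ni i}s_eb_{e,i}^2+2\sum_ic_i\sum_{e\ni i}s_eb_{e,i}\chi_e\\
&+\sum_ic_i\sum_{e\ni i}s_e\sum_{j\in e\setminus i}c_jb_{e,i}b_{e,j}.
\end{align*}
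We apply Lemma \ref{lem:local} to each of the four terms, using $|c_i|\le2$ and $\E[w_j|Y^j_{t_j}]=0$.

For the first term, $\tilde\E\sum_es_e\chi_e^2=\xi_m(v)-\xi_m(r)-\mathbf t\cdot(v-r)$. For the second,
\[
\sum_{e\ni i}s_e\tilde\E[b_{e,i}^2|\zeta_i]=\partial_i\xi(m^2+r)-\partial_i\xi(m^2)=t_i.
\]
For the third, $\tilde\E[b_{e,i}\chi_e|\zeta_i]=0$, because each summand of $\chi_e$ has a factor $w_j$ with $j\ne i$. For the fourth, note that $c_j=w_j-\langle w_j\rangle$. So the sum multiplying $c_i$ is $\Gamma_i-\langle\Gamma_i\rangle$, where $f_{e,i}=\sum_{j\in e\setminus i}w_jb_{e,i}b_{e,j}$ satisfies $\tilde\E[f_{e,i}|\zeta_i]=0$.

The posterior mean does at least as well as our estimator, so
\[
\E|\psi_m-\langle\psi_m\rangle|^2\le\xi_m(v)-\xi_m(r)+\mathbf t\cdot r-\sum_it_i\E\hat\tau_i^2+CN\sqrt\epsilon.
\]
Subtracting this from $\E|\psi_m|^2\ge\xi_m(v)-CN\epsilon$, we obtain
\[
\E|\langle\psi_m\rangle|^2\ge\xi_m(r)-\mathbf t\cdot r+\sum_it_i\E\hat\tau_i^2-CN\sqrt\epsilon.
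\]
Substituting in \eqref{eq:tangent1} and using \eqref{eq:fenchel} gives $\Lambda(\mu)\ge\Delta(m)-C\sqrt\epsilon$.\qed

\subsection{Proof of Part (2)}
Let $\mu=\mu_m$. Applying \eqref{eq:immse} to each spin gives $\omega_h(\mu)\le h$, so it remains to bound $\Lambda(\mu)$.

Set $\theta=\delta^4$, and let $\hat m(t)$ be the posterior mean at $(t\mathbf 1,1)$. This is a martingale with values in the cube, so there is $t_0\in[0,\delta]$ with
\begin{equation}\label{eq:stable}
\E|\hat m(t_0+\theta)-\hat m(t_0)|^2\le N\theta/\delta=N\delta^3.
\end{equation}
From now on, posterior averages refer to $(t_0\mathbf 1,1)$. Put $r_i=\E\hat\tau_i^2\in[0,1-m_i^2]$. We claim that
\begin{equation}\label{eq:claim}
\E|\langle\psi_m\rangle|^2\le\xi_m(r)+CN\delta^{3/4}.
\end{equation}
Assuming the claim, the tangent plane at $(t_0\mathbf 1,1)$ gives, for every $\mathbf t\ge0$,
\[
\sum_id_{m_i}(t_i)=\cL(\mathbf t,0)\ge\cL(t_0\mathbf 1,1)+\tfrac12(\mathbf t-t_0\mathbf 1)\cdot r-\tfrac12\xi_m(r)-CN\delta^{3/4}.
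\]
Since $\cL(t_0\mathbf 1,1)\ge N\Lambda(\mu)$, optimizing over $\mathbf t$ proves Part (2).

We turn to \eqref{eq:claim}. As $h\le\theta$, \eqref{eq:stable} and \eqref{eq:nmf} give
\[
\E|\langle\psi_m\rangle-\psi_m(\hat m)|^2\le CN\delta^3.
\]
Next, $|\psi_m(\hat m)|^2$ is a multilinear polynomial in the vector
\[
\Xi=(\hat\tau_i/2,\hat\tau_i^2/4)_{i\le N}\in[-1,1]^{2N}.
\]
Its coefficients satisfy the assumptions of \eqref{eq:multilinear} in dimension $2N$. Since $\E\hat\tau=0$, its value at $\E\Xi$ is $\xi_m(r)$. So it suffices to show that $\omega_h(\Law(\Xi))\le C\delta^{3/2}$. Equivalently, since $\Xi$ is bounded, it is enough to prove that for $J=\Xi+z/\sqrt h$,
\begin{equation}\label{eq:J}
\sum_{i\le2N}\E\big|\E[\Xi_i|J]-\E\Xi_i\big|\le CN\delta^{3/2}.
\end{equation}

The mutual information between $J$ and the collection of $x$ and all the Brownian motions is at most $Nh$. Let $T_a$, $a\in\{0,1\}^N$, be functions of this collection, each sub-Gaussian around its mean $\bar T_a$ with variance proxy $CN$. Applying the Gibbs inequality conditionally on $J$, as in \cite{RZ}, gives for any function $a(J)$,
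\begin{equation}\label{eq:decouple}
\E\big[T_{a(J)}-\bar T_{a(J)}\big]\le\inf_{\kappa>0}\Big(\frac{Nh}\kappa+C\kappa N\Big)\le CN\delta^6.
\end{equation}
First take $T_a=a\cdot\tau$ and $a_i(J)=\mathbf 1_{\{\E[\tau_i|J]>0\}}$. Since $\E[\hat\tau|J]=\E[\tau|J]$, this bounds the contribution of the coordinates $\hat\tau_i/2$ to \eqref{eq:J}.

For the other coordinates take
\[
T_a=\ell(t_0\mathbf 1+\theta a,1)-\ell(t_0\mathbf 1,1).
\]
Given $x$, each of the two terms is a $C\sqrt N$-Lipschitz function of a standard Gaussian vector. Changing one spin of $x$ changes each term by at most $C$, by \eqref{eq:hyper}. The spins are independent, so $T_a$ is sub-Gaussian as required.

Now let $a$ be either deterministic or a function of $J$. Given the observations at $(t_0\mathbf 1,1)$, the vector $a$ is independent of $x$ and of the later noise. We may thus integrate \eqref{eq:immse} along $t_0\mathbf 1+sa$, $0\le s\le\theta$. By Jensen's inequality and \eqref{eq:stable}, the posterior mean along this segment stays within $\sqrt{N\delta^3}$ of $\hat m$ in $L^2$. Hence, in both cases,
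\[
\Big|\E T_a-\frac\theta2\,\E\sum_ia_i\hat\tau_i^2\Big|\le C\theta N\delta^{3/2}.
\]
Combining the two cases with \eqref{eq:decouple}, we get
\[
\E\sum_ia_i(J)(\hat\tau_i^2-r_i)\le CN(\delta^{3/2}+\delta^6/\theta)\le CN\delta^{3/2}.
\]
The choice $a_i(J)=\mathbf 1_{\{\E[\hat\tau_i^2|J]>r_i\}}$ completes the proof of \eqref{eq:J}.\qed

\section{Bands and multi-samplable overlaps: proofs of Proposition \ref{prop:slab} and Theorem \ref{thm:multi}}\label{sec:multi}

\subsection{Proof of Proposition \ref{prop:slab}}
Take an $\alpha\sqrt N/12$-net of $\K$. Replacing $m$ and $\mathbf v$ by the nearest net points $m'$ and $\mathbf v'$ changes each $R(x-m,v_i)$ by at most $\alpha/4$. Put
\[
B_+=B(m',\mathbf v',3\alpha/2),\qquad B_-=B(m',\mathbf v',\alpha/2).
\]
There are $e^{O(N)}$ such sets, and $\epsilon_N\to0$. So, with probability at least $1-e^{-N}$, the conclusion of Theorem \ref{thm:main} holds simultaneously for all the nonzero reference measures
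\[
\mathbf 1_{B_+}P\qquad\text{and}\qquad\big(\mathbf 1_{B_-}+e^{-2N}\mathbf 1_{\K\setminus B_-}\big)P.
\]
Note that $\cA_{\epsilon_N}$ does not depend on the reference measure.

We have $B(m,\mathbf v,\alpha)\subset B_+\subset B(m,\mathbf v,2\alpha)$. A measure supported on the closed convex set $B_+$ has its mean in $B_+$. This gives \eqref{eq:slab1}.

Next, let $\mu\in\cA_{\epsilon_N}$ have mean $m$, and let $\kappa$ be its variance in some unit direction. The best linear estimator of that coordinate from the same coordinate of $y_h$ has variance $\kappa^2/(\kappa+1/h)$. This is at most $N\omega_h(\mu)$, so
\[
\kappa\le2N\epsilon_N^2+1/h=o(N).
\]
Since $B_-\supset B(m,\mathbf v,\alpha/4)$, Chebyshev's inequality gives $\mu(B_-)=1-o(1)$, uniformly. The second reference measure then yields
\[
Z(B_-)+e^{-2N}Z\ge\exp\big(N\cF_N(m)-o(N)\big).
\]
If $\cF_N(m)\ge F_N-1$, the term $e^{-2N}Z$ is negligible. As $B_-\subset B(m,\mathbf v,\alpha)$, this proves \eqref{eq:slab2}.\qed

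\subsection{Proof of Theorem \ref{thm:multi}}
Fix $n$, $\alpha$ and $\eta\in(0,1)$. Suppose first that $F_N-\cF_N(q,n,\alpha)\to0$ in probability. With probability tending to $1$, there are $m^1,\dots,m^n$ with overlaps within $\alpha$ of $q$ and with $\cF_N(m^i)\ge F_N-\eta$. Choose $x^1,\dots,x^n$ successively, with
\[
x^i\in B\big(m^i,(x^1,\dots,x^{i-1},m^{i+1},\dots,m^n),\alpha\big).
\]
Then $|R(x^i,x^j)-q|<3\alpha$ for $i\ne j$. By \eqref{eq:slab2}, each of these sets has Gibbs weight at least $e^{-2N\eta}$, whatever the earlier points are. So such tuples have $G^{\otimes n}$-measure at least $e^{-2nN\eta}$. Since $n$, $\alpha$ and $\eta$ are arbitrary, $q$ is multi-samplable.

Conversely, suppose that $q$ is multi-samplable, and let $k$ be large depending on $n$ and $\alpha$. With probability at least $e^{-o(N)}$, the $2k$-tuples whose overlaps are all within $1/k$ of $q$ have Gibbs weight at least $e^{-o(N)}$. Following \cite{Subag}, we fix the first $k$ points so that the set $E$ of their completions satisfies $G^{\otimes k}(E)\ge e^{-o(N)}$, and let $m\in\K$ be their average. Then $|R(m,m)-q|\le2/k$, and for $(x^1,\dots,x^k)\in E$,
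\[
|R(x^i-m,x^j-m)|\le5/k\qquad(i\ne j).
\]
The Gram matrix of the vectors $(x^i-m)/\sqrt N$ therefore has norm at most $9$. Hence $\sum_iR(x^i-m,v)^2\le9$ for every $v\in\K$.

If $k>576n/\alpha^2$, then for every $\mathbf v\in\K^n$ each tuple in $E$ has a point in $B(m,\mathbf v,\alpha/8)$. This set thus has Gibbs weight at least $G^{\otimes k}(E)/k\ge e^{-o(N)}$. On the event of Proposition \ref{prop:slab}, \eqref{eq:slab1} allows us to choose successively
\[
m^j\in B\big(m,(m,m^1,\dots,m^{j-1}),\alpha/4\big)\qquad\text{with}\qquad\cF_N(m^j)\ge F_N-2\eta.
\]
For $i<j$ we have $|R(m^i,m^j)-q|\le\alpha/2+2/k<\alpha$. So $\cF_N(q,n,\alpha)\ge F_N-2\eta$ with probability at least $e^{-o(N)}$.

In particular $\cF_N(q,n,\alpha)-F_N$ is finite, and it is a $2\sqrt{L/N}$-Lipschitz function of $g$. By Gaussian concentration, it is at least $-3\eta$ with probability tending to $1$. By Theorem \ref{thm:main}, it is at most $\eta$ with probability tending to $1$. This completes the proof.\qed

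\end{document}
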